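# Limits of decomposition by approximate Newton directions under the best assignment of the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Conejo, Nogales and Prieto assigns each of $m$ complicating constraints to one of $N$ blocks and uses the resulting separable KKT matrix to precondition GMRES. If the Hessian is separable, $2m+1$ steps suffice. We study how much an optimal assignment can gain, with the constraints taken as given and the assignment fixed during the run. For each fixed $N\ge3$ there are quadratic programs with identity Hessian and a square orthogonal Jacobian on which every assignment needs $\Omega(m)$ steps to reach a fixed small relative residual. The same holds for $N=2$ if the singular values of the Jacobian may differ from one by any fixed positive amount. Two blocks with identity Hessian and exactly orthonormal constraints are an exception. For them the best assignment needs $\Theta(\sqrt{m\log(1/\epsilon)})$ steps in the worst case, for tolerances $\epsilon$ between $e^{-m}$ and a small constant.

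## 1. Introduction

Many large optimization models consist of blocks that would be independent but for some linking constraints. Lagrangian relaxation prices these constraints in a coordinating step. Conejo, Nogales and Prieto [4] proposed instead to give each constraint to one block, which enforces it with the other variables held fixed. This replaces the KKT matrix $K$ by a separable matrix $\bar K$. They proved local convergence when the spectral radius $\rho^*$ of $I-\bar K^{-1}K$ at the solution is below one, and they used $\bar K$ to precondition GMRES otherwise. For a separable Hessian and $m$ complicating constraints, their rank argument bounds the number of GMRES steps by $2m+1$.

The counts reported in [4] are far smaller than this bound. The user is also free to choose the assignment, and later work has sought partitions that weaken the coupling [8]. One might therefore expect a well-chosen assignment to guarantee few steps, at least on well-conditioned convex problems.

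The negative results that we know do not decide this question. GMRES can stagnate on orthogonal matrices [11], and its convergence is not determined by eigenvalues [7]. Southworth and Olivier [13] showed that block-diagonal preconditioning of a given $2\times2$ block system need not give termination in a bounded number of steps. These results concern a prescribed preconditioned matrix. The closest lower bound is due to Dereziński, Epperly and Meyer [5], who proved that any algorithm using only products with a random orthogonal matrix needs linearly many of them to solve a linear system. Here the method also solves systems with the diagonal blocks, and it may choose among exponentially many assignments after reading all the data.

We consider the problem

$$\text{minimize}\quad \tfrac12\|x\|^2-a^Tx\qquad\text{subject to}\quad A_1x_1+\dots+A_Nx_N=b, \tag{1}$$

where $A=(A_1,\dots,A_N)$ has $m$ rows. Our main results are the following.

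- For fixed $N\ge3$, there are an orthogonal $A$ and a single right-hand side for which every assignment needs $\Omega(m)$ steps to reach a fixed small tolerance. For $N=2$ the same is true with singular values in $[1-\delta,1+\delta]$, for any fixed $\delta>0$ (Theorem 1).
- For $N=2$ and $AA^T=I$, some assignment gives a relative residual at most $C\exp(-cd^2/m)$ after $d$ steps (Theorem 2). Apart from the constants, this cannot be improved for $d\le m/2$ (Theorem 3).

These problems are easy for other methods. If $AA^T=I$, then $K$ has at most three distinct eigenvalues, and Lagrangian relaxation finds the exact multipliers in one update with unit step. The difficulty is created by the separable approximation.

Section 2 fixes the notation and gives an explicit example. Section 3 proves the linear lower bound, Section 4 treats two blocks with orthonormal constraints, and Section 5 gives conclusions.

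## 2. Assignments and a first example

An assignment is a map $\pi:\{1,\dots,m\}\to\{1,\dots,N\}$. Let $P_j$ be the coordinate projector onto the rows assigned to block $j$. The first preconditioner of [4, Section 4] is given by

$$D=(P_1A_1,\dots,P_NA_N),\qquad K=\begin{pmatrix}I&A^T\\A&0\end{pmatrix},\qquad \bar K=\begin{pmatrix}I&D^T\\D&0\end{pmatrix}.$$

We call $\pi$ *admissible* if $\bar K$ is nonsingular, that is, if $D$ has full row rank. For an initial KKT residual $g\neq0$, define

$$r_d(\pi,g)=\min\Big\{\frac{\|g+K\Delta\|}{\|g\|}:\ \Delta\in\operatorname{span}\{(\bar K^{-1}K)^i\bar K^{-1}g:\ 0\le i<d\}\Big\}.$$

In problem (1), the residual after a displacement $\Delta$ is $g+K\Delta$. After a total of $d$ solves with $\bar K$, the displacement produced by the algorithms of [4] therefore lies in this span. Lower bounds on $r_d$ apply to the whole run, whatever the inner tolerances, refinement steps, restarts or scalar step lengths. We assume exact arithmetic. The letters $c,C$ denote positive constants that may change from line to line.

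In our lower bounds each block has $k$ variables, $m=Nk$, $a=0$, and the iteration starts at the origin. Thus $g=g_b:=(0,-b)$. An admissible assignment must give $k$ rows to each block. Let $A_{ij}$ consist of the rows of $A_j$ assigned to block $i$, and split vectors $v\in\mathbb R^m$ in the same way. Then

$$Y:=AD^{-1}=\Pi_1+\dots+\Pi_N,\qquad \Pi_jv=A_jA_{jj}^{-1}v_j,$$

and $\Pi_j$ is the projector onto $\operatorname{range}A_j$ along $\ker P_j$. The primal part of $\bar K^{-1}(v',v)$ is $D^{-1}v$. Keeping only the feasibility part of the residual gives

$$r_d(\pi,g_b)\ \ge\ \min\{\|p(Y)b\|/\|b\|:\ \deg p\le d,\ p(0)=1\}. \tag{2}$$

If we ask only for bounded condition numbers, the assignment can be forced. The following example is in the spirit of [7, 11].

**Proposition 1.** *For every $m$ divisible by four there is a sparse two-block problem with $\|A\|<8$ and $\|A^{-1}\|<15$ that has exactly one admissible assignment. For it, $D=I$ and $\rho^*=0$, but $r_d(\pi,g_b)>1/2$ for all $d<m/2$.*

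*Proof.* Take scalar variables $z_1,\dots,z_m$, divided into blocks by the parity of the index. The constraints are

$$z_1=1,\qquad z_{4\ell+1}=4(z_{4\ell-2}-z_{4\ell})\quad(1\le\ell<m/4),\qquad z_i=z_{i-1}\quad\text{for all other } i.$$

Thus $A=I-L$, where $L$ is strictly lower triangular and links only indices of opposite parity. The absolute row and column sums are at most $9$ and $6$ for $A$, and at most $12$ and $18$ for $A^{-1}$. This gives the norm bounds.

Since $D$ is triangular, it must retain the whole diagonal, and then $D=I$. The matrix $I-\bar K^{-1}K$ is block triangular with diagonal blocks $L$ and $L^T$, so $\rho^*=0$.

Entries $4\ell+1$ and $4\ell+2$ of $\sum_i s^iL^ib$ are $h^\ell$ and $sh^\ell$, where $h=4s^2(1-s^2)$. The generating function of the Catalan numbers $C_\ell$ gives

$$\sum_{\ell<m/4}4^{-\ell}C_\ell\,(1+s)h^\ell=\frac1{1-s}+O(s^{m/2}).$$

Let $y_{4\ell+1}=y_{4\ell+2}=4^{-\ell}C_\ell$, with all other entries zero. Then $y^TL^ib=1$ for $i<m/2$. Hence $y^Tp(A)b=1$ whenever $p(0)=1$ and $\deg p<m/2$. Since $4^{-\ell}C_\ell\le1/(2\ell+2)$ for $\ell\ge1$, we have $\|y\|<2$, and (2) completes the proof. ∎

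An orthogonal triangular matrix is diagonal, so this device is unavailable for orthonormal constraints. In the next section we control all assignments at once.

## 3. A linear lower bound for every assignment

A Gaussian matrix will mean one with independent standard normal entries. We use two random models.

**M.1** $N\ge3$, and $A$ is a Haar distributed orthogonal matrix.

**M.2** $N=2$, $0<\delta\le1/2$, and $A=(U_1+\sigma U_2\Gamma,\ U_2)$ with $\sigma=\delta/(3\sqrt k)$. Here $(U_1,U_2)$ is Haar orthogonal and $\Gamma$ is an independent $k\times k$ Gaussian matrix.

In M.2 the singular values of $A$ lie in $[1-\delta,1+\delta]$ whenever $\|\Gamma\|\le3\sqrt k$, which has probability tending to one. In both models all assignments with $k$ rows per block are almost surely admissible.

For each assignment we will find a random rotation inside $A$ about which the iteration learns very little. The probability of failure must be smaller than $N^{-m}$.

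### 3.1. Queries to a random rotation

Let $O$ be Haar distributed on the orthogonal matrices of order $f\ge32$. Let $G$ be a fixed matrix with $\|G\|\le\gamma$, where $\gamma$ is a sufficiently small absolute constant. A *query* $y\in\mathbb R^f$ is answered by a pair $(w,Ow)$. For a *direct* query $w=y$, and for an *implicit* query $w=(I+GO)^{-1}y$. Each query and its type may depend measurably on earlier answers.

Conditioning on the answers is the hidden random matrix method of [3, 5]. Direct queries leave the unseen part of $O$ Haar distributed. Implicit queries bias it, and we must control this bias.

Let $\mathcal X$ be the orthogonal complement of the vectors $w$ returned so far, and let $\mathcal Y$ be that of the vectors $Ow$. Both have the same dimension $n$. Write $O=O_0+O'P_{\mathcal X}$, where $O_0$ is known and vanishes on $\mathcal X$, and $O':\mathcal X\to\mathcal Y$ is an isometry. Put

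$$\hat G=P_{\mathcal X}(I+GO_0)^{-1}G,\qquad \|\hat G\|\le2\gamma .$$

Factoring out $I+GO_0$ gives $\det(I+GO)=\det(I+GO_0)\det(I+\hat GO')$. A *state* consists of these data and an integer $0\le q\le f-n$. In that state, $O'$ has density proportional to $\det(I+GO)^q$ with respect to Haar measure. Initially $n=f$ and $q=0$.

The component $w'=P_{\mathcal X}w$ of the next answer is

$$w'=y':=P_{\mathcal X}y\quad\text{(direct)},\qquad w'=(I+\hat GO')^{-1}y',\quad y':=P_{\mathcal X}(I+GO_0)^{-1}y\quad\text{(implicit)}.$$

If $y'=0$, nothing is learned. Otherwise the answer is equivalent to the unit vector $u=O'w'/\|w'\|$, which determines $x(u)=w'/\|w'\|$. For a direct query $x(u)$ is constant. For an implicit query it is the unique unit vector for which $x(u)+\hat Gu$ is a positive multiple of $y'$. Its component orthogonal to $y'$ is that of $-\hat Gu$, and its component along $y'$ is positive. In both cases,

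$$\|x(u)-x(u_0)\|\le2\|\hat G(u-u_0)\|. \tag{3}$$

**Lemma 1.** *Let $y'\ne0$. Set $q'=q$ for a direct query and $q'=q+1$ for an implicit one. Let $Z(u)$ be the Haar average of $\det(I+\hat GO')^{q'}$ over the isometries with $O'x(u)=u$. Then $u$ has density proportional to $\kappa(u)Z(u)$ on the unit sphere of $\mathcal Y$, where $1/2\le\kappa\le2$. Given $u$, the law of $O$ is that of a state with parameters $n-1$ and $q'$.*

*Proof.* For a direct query this is ordinary conditioning, with $\kappa=1$. For an implicit query, first let $O'$ be Haar distributed. Take a continuous function $\Theta$ and a continuous $\chi$ with compact support in $\mathcal X\setminus\{0\}$. Substituting $y'=(I+\hat GO')w'$ gives

$$\int\chi(y')\,\mathbb E\,\Theta(O',u)\,dy'=\iint\chi(w'+\|w'\|\hat Gu)\ \mathbb E\big[\Theta\det(I+\hat GO')\ \big|\ O'w'=\|w'\|u\big]\,du\,dw',$$

where $du$ is the uniform probability measure. For fixed $u$, the map $w'\mapsto w'+\|w'\|\hat Gu$ is a bijection with Jacobian $1+x(u)^T\hat Gu=:1/\kappa(u)$. Hence

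$$\mathbb E\,\Theta(O',u)=\int\kappa(u)\ \mathbb E\big[\Theta\det(I+\hat GO')\ \big|\ O'x(u)=u\big]\,du$$

for almost every $y'$, and by continuity for every $y'\neq0$. Now replace $\Theta$ by $\Theta\det(I+\hat GO')^q$. ∎

The next lemma bounds the progress of one query in a given direction.

**Lemma 2.** *Consider any query in a state with $n\ge3f/4$. Let $v\in\mathcal Y$ be a unit vector with $\|\hat Gv\|\le\nu$. Set $\xi=v^Tu$, or $\xi=0$ if $y'=0$. Then*

$$\log\mathbb E\,(1-\xi^2)^{-f/16}\le C_1(1+f\nu^2),$$

*where $C_1$ is an absolute constant, the same for all sufficiently small $\gamma$.*

*Proof.* Let $\Phi(n,\nu)$ be the supremum of the left-hand side over all states of dimension $n$, all such $v$ and all queries. Let $\Psi(n,\nu)$ be the corresponding supremum of $\log\mathbb E\exp(f\xi^2/16)$. Then $0\le\Psi\le\min(\Phi,f/16)$. We will show that

$$\Phi(n,\nu)\le C(1+f\nu^2)+\tfrac18\Psi(n-1,2\nu)\qquad(n\ge f/2). \tag{4}$$

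Applying (4) $\lfloor f/4\rfloor$ times proves the lemma, because $\sum_{i\ge0}8^{-i}(1+4^if\nu^2)\le2(1+f\nu^2)$ and $8^{-\lfloor f/4\rfloor}f/16\le1$.

Assume $y'\ne0$. Write $u=u_0\cos\varphi+v\sin\varphi$, with $u_0\perp v$ a unit vector and $|\varphi|<\pi/2$. Then

$$\|\hat G(u-u_0)\|\le\vartheta:=\|\hat Gv\|\,|\varphi|+\gamma\varphi^2 .$$

Let $S$ be the plane rotation of $\mathcal Y$ taking $u_0$ to $u$, and let $R$ be the plane rotation of $\mathcal X$ taking $x(u_0)$ to $x(u)$. By (3), $\|R-I\|\le2\vartheta$.

The map $O'\mapsto SO'R^T$ carries the Haar measure defining $Z(u_0)$ to the one defining $Z(u)$. In the determinant it replaces $\hat G$ by $R^T\hat GS$. On $\mathcal Y$, the difference $R^T\hat GS-\hat G$ has rank at most four and norm at most $C\gamma|\varphi|$. It differs from $-\sin\varphi\,\hat Gu_0v^T$ by at most $C\vartheta$ in norm. Expanding the logarithm of the determinant, we obtain

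$$\zeta(\varphi):=\frac{Z(u)}{Z(u_0)}=\mathbb E_0\exp(-q'\eta\sin\varphi+\varepsilon),\qquad \eta=v^TO'(I+\hat GO')^{-1}\hat Gu_0 .$$

Here $\mathbb E_0$ refers to the state that follows the answer $u_0$. For small $\gamma$ the error satisfies

$$|\varepsilon|\le Cf\vartheta\le C'f\nu^2+f\varphi^2/64 .$$

Using $q'|\eta\varphi|\le16f\eta^2+f\varphi^2/64$ and $\cosh\ge1$, we get

$$\zeta(\varphi)\le e^{Cf\nu^2+f\varphi^2/32}\,\mathbb E_0e^{16f\eta^2},\qquad \zeta(\varphi)+\zeta(-\varphi)\ge2e^{-Cf\nu^2-f\varphi^2/64}.$$

Given $u_0$, the density of $\varphi$ is proportional to $\kappa\,\zeta(\varphi)\cos^{n-2}\varphi$. The interval $|\varphi|\le f^{-1/2}$ shows that its normalizing integral is at least $cf^{-1/2}e^{-Cf\nu^2}$. Also $\cos^{n-2-f/8}\varphi\le e^{-f\varphi^2/8}$. Therefore

$$\mathbb E\big[(1-\xi^2)^{-f/16}\mid u_0\big]\le Ce^{Cf\nu^2}\,\mathbb E_0e^{16f\eta^2}. \tag{5}$$

The vector $(I+\hat GO')^{-1}\hat Gu_0$ has norm at most $4\gamma$, and it is the component in $\mathcal X$ of the solution of the implicit query $Gu_0$. Since $v\perp u_0$, we have $|\eta|\le4\gamma|\xi_1|$, where $\xi_1$ is the value of $\xi$ for that query in the new state.

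It remains to bound $\hat Gv$ in the new state, whose known part is $O_1=O_0+u_0x(u_0)^T$. Let $z_i=(I+GO_i)^{-1}Gv$ for $i=0,1$. Then

$$z_1=z_0-(I+GO_1)^{-1}Gu_0\,\big(x(u_0)^Tz_0\big),\qquad |x(u_0)^Tz_0|\le\|P_{\mathcal X}z_0\|\le\nu .$$

So the new value of $\|\hat Gv\|$ is at most $2\nu$. If $256\gamma^2\le1/128$, Jensen's inequality gives $\log\mathbb E_0e^{16f\eta^2}\le\Psi(n-1,2\nu)/8$. Together with (5), this proves (4). ∎

The trivial bound $\nu\le2\gamma$ is too weak to be summed over many steps. We keep $\nu$ small by inserting additional queries.

**Lemma 3.** *Fix a unit vector $r$. After at most $f/8$ queries, let $\omega$ be the distance from $r$ to the span of the returned vectors $Ow$. Then $\mathbb E\,\omega^{-f/16}\le e^{Cf}$.*

*Proof.* Before each given query, insert the implicit query $Gv$, where $v$ is the normalized projection of $r$ onto the current space $\mathcal Y$. This can only decrease $\omega$, and there are now at most $f/4$ steps. Let $v_i$, $\nu_i=\|\hat Gv_i\|$ and $\xi_i$ refer to step $i$, and put $\Lambda_i=-\log(1-\xi_i^2)\ge\xi_i^2$. Then

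$$\omega^2=\exp\Big(-\sum_i\Lambda_i\Big),\qquad\|v_{i+1}-v_i\|\le2|\xi_i| .$$

Once the query $Gv_i$ has been answered, its solution $w$ is orthogonal to $\mathcal X$ and satisfies $(I+GO_0)w=Gv_i$. Hence $\hat Gv_i=0$ in all later states. Every second query is of this kind, so $\nu_i\le4\gamma(|\xi_{i-1}|+|\xi_{i-2}|)$ for $i\ge2$, with $\xi_0=0$. Since $\nu_1\le2\gamma$,

$$\sum_i\nu_i^2\le4\gamma^2+64\gamma^2\sum_i\Lambda_i .$$

Lemma 2 and successive conditioning give

$$\mathbb E\exp\sum_i\Big(\frac f{16}\Lambda_i-C_1(1+f\nu_i^2)\Big)\le1 .$$

If $64C_1\gamma^2\le1/32$, it follows that $\mathbb E\exp\big(\frac f{32}\sum_i\Lambda_i\big)\le e^{Cf}$, as claimed. ∎

The constant $\gamma$ is fixed from now on.

### 3.2. Locating the rotation

We first collect some standard estimates.

**Lemma 4.** *Fix $0<\alpha<1$, and let $\Xi$ be an $n\times h$ Gaussian matrix with $n\ge h$. Each of the following statements fails with probability at most $Ce^{-ch^2}$, with constants depending only on $\alpha$.*

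*(a) For a fixed matrix $X$, all but at most $\alpha h$ singular values of $X+\Xi$ are at least $c\sqrt n$.*

*(b) All but at most $\alpha h$ singular values of $\Xi$ are at most $C\sqrt n$.*

*(c) If $k\ge2h$, the $h$ smallest singular values of a $k\times k$ Gaussian matrix are at most $Ch/\sqrt k$.*

*Proof.* Part (c) is contained in Szarek's theorem [14, Theorem 1.2]. Part (b) follows from the chi-square tail bound for the event $\|\Xi\|_F^2>2nh$.

For (a), we may assume that $h$ is large. Delete $s=\lfloor\alpha h/3\rfloor$ columns. The squared distance of each remaining column from the span of the others stochastically dominates $\chi^2_{n-h+s+1}$. The sum of the inverse squared distances equals the sum of the inverse squared singular values, so the latter has mean at most $Ch/n$. By Markov's inequality and interlacing, with probability at least $1/2$ the matrix $X+\Xi$ has at most $2s$ singular values below $2c\sqrt n$. By Mirsky's inequality, a matrix with more than $3s$ singular values below $c\sqrt n$ is at Frobenius distance at least $c\sqrt{ns}$ from this event. Gaussian concentration gives (a). ∎

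If $\Gamma$ is a square Gaussian matrix and $Q$ is fixed with $h$ orthonormal columns, then

$$\Gamma^{-1}Q=U\Xi^{-1}, \tag{6}$$

where $U$ has orthonormal columns and $\Xi$ is an $h\times h$ Gaussian matrix. To see this, let $U$ be an orthonormal basis of $\ker\big((I-QQ^T)\Gamma\big)$, chosen independently of $Q^T\Gamma$, and set $\Xi=Q^T\Gamma U$.

Finally, if $\beta$ has the law $\operatorname{Beta}(\alpha,\alpha')$ and $1\le s\le\alpha/2$, then

$$\log\mathbb E\,\beta^{-s}=\int_0^{\alpha'}\big[\psi(\alpha+y)-\psi(\alpha+y-s)\big]dy\le\alpha's\,\psi'(s)\le2\alpha', \tag{7}$$

where $\psi$ is the digamma function.

**Lemma 5.** *In model M.1 or M.2, fix an assignment with $k$ rows per block. Let $f=32\lfloor c_0k\rfloor$, where $c_0>0$ is sufficiently small (depending on $\delta$ in M.2). There is an $m\times f$ matrix $F$ with orthonormal columns, determined by $A_2$, such that*

$$F^TA_2=0,\qquad P_jF=0\quad(j\ge3). \tag{8}$$

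*Except with probability $Ce^{-cf^2}$, the matrix $M=F^T\Pi_1F$ has at most $f/16$ singular values above $\gamma/2$.*

*Proof.* Let $\mathcal L=\ker A_2^T$. We discard the exceptional events of Lemma 4 as they arise.

*Model M.1.* Let $\mathcal Z=\mathcal L\cap\ker P_1$, which almost surely has dimension $(N-2)k$. Subject to (8), choose $F$ to minimize the largest distance $\theta$ from a unit vector in its range to $\mathcal Z$.

To bound $\theta$, represent $\mathcal L$ as $\{z:\sum_j\Gamma_jz_j=0\}$, with independent $k\times k$ Gaussian matrices $\Gamma_j$. By Lemma 4(c), $\Gamma_2$ has norm at most $Cf/\sqrt k$ on a subspace of dimension $2f$. Apply (6) and Lemma 4(a), with $\alpha=1/4$, to $\Gamma_1^{-1}$ and $\Gamma_3^{-1}$ on the image of that subspace. This leaves a subspace of dimension $f$ on which

$$\|\Gamma_j^{-1}\Gamma_2v\|\le C\sqrt{f/k}\,\|v\|,\qquad j=1,3 .$$

The vectors $(-\Gamma_1^{-1}\Gamma_2v,\,v,\,0,\dots)$ satisfy the conditions in (8), and the vectors $(0,\,v,\,-\Gamma_3^{-1}\Gamma_2v,\,0,\dots)$ belong to $\mathcal Z$. Hence $\theta\le C\sqrt{f/k}$.

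Given $A_2$, the range of $A_1$ is a uniformly distributed subspace of $\mathcal L$. In coordinates $(z',z'')$ adapted to $(\mathcal L\ominus\mathcal Z)\oplus\mathcal Z$, it is the range of a Gaussian matrix with blocks $\Gamma'$ and $\Gamma''$. On $\mathcal L$ we therefore have $\Pi_1(z',z'')=(z',\Gamma''\Gamma'^{-1}z')$.

Write the two blocks of $F$ as $Q'R'$ and $Q''R''$, where $Q'$ and $Q''$ have $f$ orthonormal columns, $\|R'\|\le\theta$ and $\|R''\|\le1$. By (6),

$$M=R'^TR'+R''^T\,\Xi'\,\Xi^{-1}R',$$

where $\Xi$ and $\Xi'=Q''^T\Gamma''U$ are $f\times f$ Gaussian matrices. Lemma 4(a,b) with $\alpha=1/32$ shows that at most $f/16$ singular values of $M$ exceed $\theta^2+C\theta$. This is below $\gamma/2$ for small $c_0$.

*Model M.2.* Let $F$ consist of the right singular vectors of $P_1|_{\mathcal L}$ for its $f$ smallest singular values. Let $\Sigma_1$ be the diagonal matrix of these values.

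Represent $\mathcal L$ as $\{(\Gamma_1v,\Gamma_2v)\}$ with independent Gaussian matrices. By Lemma 4(c), $\Gamma_1$ has norm at most $Cf/\sqrt k$ on a subspace of dimension $2f$. By Lemma 4(a), $\|\Gamma_2v\|\ge c\sqrt k\|v\|$ on an $f$-dimensional subspace of it. Thus $\|\Sigma_1\|\le Cf/k$.

Condition on $(U_1,U_2)$ and use the singular bases of $P_1|_{\mathcal L}$, in which this map is $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Orthogonality gives

$$A_{11}=\Sigma+\sigma(I-\Sigma^2)^{1/2}\tilde\Gamma$$

with $\tilde\Gamma$ Gaussian. The matrix $M$ is the leading $f\times f$ block of $A_{11}^{-1}$, multiplied on the right by $\Sigma_1$. By the Schur complement formula,

$$M=\sigma^{-1}(X+\Xi)^{-1}(I-\Sigma_1^2)^{-1/2}\Sigma_1,$$

where $\Xi$ is the leading block of $\tilde\Gamma$ and $X$ is independent of it. By Lemma 4(a), at most $f/16$ singular values of $M$ exceed $C\sqrt{f/k}/\delta$. It suffices to take $c_0=c\delta^2$. ∎

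### 3.3. The lower bound

We can now combine the two preceding subsections.

**Theorem 1.** *Let $A$ follow model M.1 with $N$ fixed, or model M.2 with $\delta$ fixed. Let $b$ be an independent uniformly distributed unit vector. There are constants $c,t>0$, depending only on $N$ or $\delta$, such that with probability tending to one as $m\to\infty$,*

$$r_d(\pi,g_b)\ge t\qquad\text{for every admissible }\pi\text{ and every }d\le cm .$$

*Proof.* Fix an assignment with $k$ rows per block, and take $f$, $F$ and $M$ from Lemma 5. Let $O$ be an independent Haar matrix of order $f$, and set

$$\tilde A=\big(I+F(O-I)F^T\big)A .$$

Given $A_2$, the law of $A$ is invariant under orthogonal maps that fix $\operatorname{range}A_2$ pointwise. Hence $\tilde A$ has the same law as $A$, and it suffices to bound (2) for the matrix $\tilde Y$ built from $\tilde A$.

Condition on $A$ and $b$, and assume the conclusion of Lemma 5. Write $M=M_0+M_1$, with $\|M_0\|\le\gamma/2$ and $\operatorname{rank}M_1\le f/16$. Set $G=(I-M_0)^{-1}M_0$, so that $\|G\|\le\gamma$. We begin with implicit queries on a basis of $(I-M_0)^{-1}\operatorname{range}M_1$. After these, a product $\tilde Yv$ can be computed with two queries, as follows.

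Let $x_j=\tilde A_{jj}^{-1}v_j$. By (8), $\tilde A_{jj}=A_{jj}$ for $j\ge2$, so these $x_j$ need no query. For the first block, put $w=F^TA_1x_1$. Then

$$A_1x_1=\Pi_1\big(v-F(O-I)w\big),\qquad (I-M+MO)w=F^T\Pi_1v . \tag{9}$$

The second equation almost surely has a unique solution, because $\det\tilde A_{11}=\det A_{11}\det(I-M+MO)$. It implies

$$(I+GO)w\in(I-M_0)^{-1}\big(F^T\Pi_1v+\operatorname{range}M_1\big).$$

After the implicit query $(I-M_0)^{-1}F^T\Pi_1v$, the vector $w$ therefore lies in the subspace on which $O$ is known. Equations (9) then determine $w$ and $A_1x_1$. A direct query on $F^TAx$ now gives $\tilde Yv=\tilde Ax$, and the vector it returns is $OF^TAx=F^T\tilde Yv$.

For $d=f/32$, we thus obtain $\tilde Yb,\dots,\tilde Y^db$ with at most $f/8$ queries, and each $F^T\tilde Y^ib$ with $1\le i\le d$ is a returned vector. Take $r=F^Tb/\|F^Tb\|$ in Lemma 3. Every polynomial in (2) satisfies

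$$\|p(\tilde Y)b\|\ge\|F^Tb\|\,\omega .$$

The variable $\|F^Tb\|^2$ has the law $\operatorname{Beta}(f/2,(m-f)/2)$, so (7) gives $\mathbb E\|F^Tb\|^{-f/16}\le e^m$. Lemmas 3 and 5 and Markov's inequality yield

$$\Pr\{r_d(\pi,g_b)<t\}\le t^{f/16}e^{m+Cf}+Ce^{-cf^2}.$$

Since $f$ is proportional to $m$, this is at most $(2N)^{-m}$ for a small fixed $t$ and all large $m$. There are at most $N^m$ assignments, and $r_d$ is nonincreasing in $d$. ∎

The constant $t$ is small, but the theorem also limits the progress of short runs. If $d$ steps reduced every residual by a factor $\tau$, then $\lfloor cm/d\rfloor$ restarts would reduce $g_b$ by $\tau^{\lfloor cm/d\rfloor}$. For these matrices and every admissible $\pi$, we therefore have

$$\sup_g r_d(\pi,g)\ge e^{-Cd/m}\qquad(1\le d\le cm).$$

## 4. Two blocks with orthonormal constraints

If $N=2$ and $A$ is orthogonal, condition (8) forces $M=I$, and the preceding argument fails. In this case a good assignment does improve the order of the bound.

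### 4.1. Choosing the assignment

We combine volume sampling, as used for subset selection in [1], with the classical removal of outlying eigenvalues [2]. The blocks may have any numbers of variables.

**Theorem 2.** *Let $N=2$ and $AA^T=I$ in (1). There is an admissible assignment such that*

$$r_d(\pi,g)\le Ce^{-cd^2/m}\qquad\text{for all }g\ne0\text{ and all }d,$$

*with absolute constants. The random choice described in the proof has this property with probability at least $2/3$.*

*Proof.* Let $S_j=A_jA_j^T$, so that $S_1+S_2=I$. Let $(V,V')$ be an orthogonal matrix of eigenvectors of $S_1$, where $V$ contains the $\ell$ eigenvectors with eigenvalue at least $1/2$. Then $S_1\succeq VV^T/2$ and $S_2\succeq V'V'^T/2$.

Choose a set $J$ of $\ell$ rows with probability $(\det V_J)^2$. Assign these rows to block 1 and the others to block 2. Put $T=V_{J^c}V_J^{-1}$. Orthogonality gives $V'_J=-T^TV'_{J^c}$, and hence

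$$(V_JV_J^T)^{-1}=I+T^TT,\qquad (V'_{J^c}V'^T_{J^c})^{-1}=I+TT^T .$$

Since $DD^T=P_1S_1P_1+P_2S_2P_2$, the assignment is admissible, and

$$0\preceq W:=(DD^T)^{-1}-I\preceq I+2\operatorname{diag}(T^TT,\,TT^T).$$

The minors of order $s$ of $T$ are the numbers $\pm\det V_{J'}/\det V_J$, where $J'$ is obtained from $J$ by exchanging $s$ elements. The sum of their squares is at least $\sigma_s(T)^{2s}$, where $\sigma_s$ is the $s$th largest singular value. Since $\sum_{J'}(\det V_{J'})^2=1$, the mean of this sum is at most

$$\binom\ell s\binom{m-\ell}s\le\Big(\frac{em}{2s}\Big)^{2s}.$$

Thus $\Pr\{\sigma_s(T)>em/s\}\le4^{-s}$. With probability at least $2/3$, for every $1\le s\le m$ at most $2s-2$ eigenvalues of $W$ exceed $(4m/s)^2$.

We next relate $W$ to the iteration. With $E=A-D$,

$$DE^T+ED^T=P_1(S_1+S_2)P_2+P_2(S_1+S_2)P_1=0,\qquad EE^T=I-DD^T .$$

Let $B=I-\bar K^{-1}K$, and write $B^iK^{-1}g=(x^{(i)},\lambda^{(i)})$. Then

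$$x^{(i+1)}=-D^T\lambda^{(i+1)}-E^T\lambda^{(i)},\qquad Dx^{(i+1)}=-Ex^{(i)} .$$

Eliminating the primal variables gives

$$\lambda^{(1)}=(I+W)\big(Ex^{(0)}-DE^T\lambda^{(0)}\big),\qquad\lambda^{(i+1)}=-W\lambda^{(i-1)}\quad(i\ge1).$$

For a polynomial $p$, the vector $Bp(-B^2)K^{-1}g$ therefore has dual part $p(W)\lambda^{(1)}$ and primal part $-D^Tp(W)\lambda^{(1)}-E^Tp(W)\lambda^{(0)}$. The condition number of $K$ is below three, so

$$r_d(\pi,g)\le C\,\|(I+W)p(W)\|\qquad\text{if }p(-1)=1\text{ and }2\deg p+1\le d . \tag{10}$$

Let $8\le d\le8m$, and put $s=\lfloor d/8\rfloor$, $R=4m/s$ and $\tau=(2s+1)/R$. Let $w_i$ range over the eigenvalues of $W$ above $R^2$. With $\mathcal T$ the Chebyshev polynomial of degree $2s+1$, define

$$p(y^2)=\frac{\big(\mathcal T(y/R)/y\big)^2}{\sinh^2\big((2s+1)\operatorname{arsinh}(1/R)\big)}\ \prod_i\frac{w_i-y^2}{w_i+1}.$$

Then $p(-1)=1$, $\deg p\le4s-2$, and $p$ vanishes at each $w_i$. For $0\le y\le R$, the product is at most one in modulus and $|\mathcal T(y/R)|\le\min(1,\tau y)$. Hence (10) gives

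$$r_d(\pi,g)\le C\,\frac{1+\tau^2}{\sinh^2(\tau/2)},\qquad\tau\ge\frac{s^2}{2m}.$$

This proves the bound when $\tau\ge1$. When $\tau<1$ or $d<8$, it follows from $r_d\le1$. When $d>8m$ we have $r_d=0$, because $\operatorname{rank}B\le2m$. ∎

The choice requires one symmetric eigendecomposition of order $m$ and one sample from a projection determinantal distribution, for which [9] gives an efficient procedure.

### 4.2. Optimality of the bound

For a random orthogonal matrix, the residuals have an exact product law. The calculation uses the bidiagonal reduction of Dumitriu and Edelman [6]. It is related to the beta models of Killip and Nenciu [10] and to the residual formulas for Wishart matrices in [12].

Let $A$ be Haar orthogonal of order $m=2k$, and fix an assignment with $k$ rows per block. Orthogonality gives

$$Y=I+H,\qquad H=\begin{pmatrix}0&-T^T\\T&0\end{pmatrix},\qquad T=A_{21}A_{11}^{-1}.$$

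The graph of $T$ is a uniformly distributed subspace, so $T$ has the matrix Cauchy density, proportional to $\det(I+T^TT)^{-k}=\det(I+H)^{-k}$.

**Lemma 6.** *Let $v$ be a fixed unit vector supported on the rows of one block. There are independent variables $\beta_i$ with laws $\operatorname{Beta}(\alpha_i,i/2)$, where $\alpha_i=(k-\lfloor i/2\rfloor)/2$, such that*

$$\min_{\deg p\le d,\ p(0)=1}\|p(Y)v\|^2=\beta_1\cdots\beta_d\qquad(1\le d<m).$$

*Proof.* By symmetry, assume that $v$ belongs to the first block. Bidiagonalization of $T$ started at $v$ reduces $H$ to a skew-symmetric tridiagonal matrix with positive subdiagonal $h_1,\dots,h_{m-1}$, and maps $v$ to the first coordinate vector.

For a Gaussian $T$, the $h_i^2$ are independent chi-square variables with $2\alpha_i$ degrees of freedom [6]. Both the Gaussian and the Cauchy densities are functions of the $h_i$. In our case the variables $\log h_i^2$ therefore have joint density proportional to $\det(I+H)^{-k}\prod_ih_i^{2\alpha_i}$.

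The leading principal minors of $I+H$ satisfy $\mu_0=\mu_1=1$ and $\mu_{i+1}=\mu_i+h_i^2\mu_{i-1}$. Put $z_i=\mu_{i+1}/\mu_i-1$. Then

$$h_i^2=z_i(1+z_{i-1}),\qquad\det(I+H)=\prod_i(1+z_i).$$

The change from $\log h_i^2$ to $\log z_i$ is triangular with unit Jacobian, and $\alpha_i+\alpha_{i+1}=k-i/2$, with $\alpha_m=0$. So the $z_i$ are independent, with densities proportional to $z^{\alpha_i-1}(1+z)^{-\alpha_i-i/2}$. The variables $\beta_i=z_i/(1+z_i)$ have the stated laws.

The vector $y\in\mathbb R^{d+1}$ with $y_{i+1}=(-1)^i\mu_i/(h_1\cdots h_i)$ is orthogonal to the first $d$ columns of $I+H$, and $y_1=1$. The minimal squared residual is therefore $1/\|y\|^2$. Finally,

$$y_{i+1}^2=z_i^{-1}\prod_{j<i}\beta_j^{-1}=\prod_{j\le i}\beta_j^{-1}-\prod_{j<i}\beta_j^{-1}\qquad(i\ge1),$$

and the sum telescopes. ∎

**Theorem 3.** *Let $m=2k\ge16$, let $A$ be Haar orthogonal with two blocks of $k$ columns, and fix $b\ne0$. With probability at least $1-2^{-m}$,*

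$$r_d(\pi,g_b)\ge2^{-25}e^{-8d^2/m}\qquad\text{for every admissible }\pi\text{ and every }d\le m/2 .$$

*Proof.* Fix an assignment with $k$ rows per block. The matrix $p(Y)^Tp(Y)=p(I-H)p(I+H)$ is an even polynomial in $H$, so it is block diagonal. Hence

$$\|p(Y)b\|^2=\|p(Y)P_1b\|^2+\|p(Y)P_2b\|^2 .$$

Apply Lemma 6 to the larger of $P_1b$ and $P_2b$. By (2), $r_d^2\ge\beta_1\cdots\beta_d/2$.

For $i\le m/2$ we have $\alpha_i\ge m/8$, so (7) gives $\mathbb E(\beta_1\cdots\beta_d)^{-m/16}\le e^{d^2}$. Consequently

$$\Pr\big\{\beta_1\cdots\beta_d<8^{-16}e^{-16d^2/m}\big\}\le8^{-m}.$$

A union bound over at most $2^m$ assignments and $m$ values of $d$ completes the proof. ∎

By Theorems 2 and 3, the worst-case number of steps needed by the best assignment in this class is $\Theta(\sqrt{m\log(1/\epsilon)})$ for $e^{-m}\le\epsilon\le2^{-50}$.

## 5. Conclusions

No rule for assigning the constraints can improve the order of the bound $2m+1$ in [4]. This remains true for an identity Hessian with an orthogonal Jacobian and three blocks, or with a nearly orthogonal Jacobian and two blocks. For two blocks with identity Hessian and exactly orthonormal constraints, the best possible order at a fixed small tolerance is $\sqrt m$.

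The constants in Theorem 1 are small and we have not tried to compute them. In our hard instances, the complicating constraints determine the variables that appear in them. Adding independent local variables and constraints, started at their solution, leaves $r_d$ unchanged. The bounds therefore persist when complicating constraints form a small fraction of the model.

The lower bounds concern one assignment of the given constraints, used throughout the run. They do not cover the replicated preconditioner of [4], reformulations of the constraints, or preconditioners that change between steps. A general guarantee of $o(m)$ steps would require a change in the method or further assumptions on the coupling.
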